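# Nyström Attention Needs Large Coresets at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the Nyström approach behind WildCat (Schröder & Mackey, 2026) can be improved by tuning its temperature or selecting better keys. Our main result is an explicit needle-in-a-haystack input that defeats every temperature and every small coreset at once. In fixed dimension $d\ge2$, with $n$ tokens and logit scale $R=5\log n$, Nyström weights need $\Theta(R^d)$ keys in the worst case, whereas non-negative weights need only $O(R^{d/2}\log R)$. In polylogarithmic dimension the gap is almost as large as possible: three weighted keys approximate our input with vanishing error, while Nyström weights need $n^{0.99}$. For larger logits, the prescribed temperature is itself suboptimal. At $R=n^{1/d}$ it forces $\Omega(n)$ keys, and a higher temperature needs only $\widetilde O(\sqrt n)$. All bounds are unconditional.

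## 1 Introduction

Softmax attention compares each query with all $n$ keys, so long contexts are costly in both time and memory. Schröder & Mackey (2026) reduce these costs with WildCat, which attends over a coreset of $r$ keys. The method centres the keys, rescales them by a temperature, selects a coreset by randomly pivoted Cholesky (Chen et al., 2022), and merges all values into it using Nyström weights (Williams & Seeger, 2000). For bounded inputs, its error decays super-polynomially with $r=n^{o(1)}$.

The guarantee weakens as the logit scale $R$ grows. It asks for at least $\binom{s+d}{d}$ keys, where the Taylor order $s$ is at least proportional to $R$. Large logits matter in practice: the same authors measure $R/\log n$ between 5.6 and 15 in a language model. Their temperature is derived from an upper bound, and they propose other selection rules as future work. It is therefore natural to ask whether a better analysis, temperature or coreset could remove this cost.

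We show that the cost comes from the weights themselves. Our contributions are as follows.

1. **A tight bound for all temperatures.** For $R=5\log n$ and $2\le d\le(\log n)/30$, the best Nyström method needs $\Theta(R/d)^d$ keys (Cor. 1 and Prop. 1). WildCat attains this bound. Other weights halve the exponent.
2. **Three keys against almost all keys.** In dimension $(\log n)^A$, there is an input that three weighted keys approximate with vanishing error, but on which every Nyström method needs $n^{1-8/A}$ keys (Cor. 2).
3. **A lower bound for the prescribed temperature.** For fixed $d$ and $R\ge5\log n$, WildCat's temperature forces $\Omega(\min\{n,R^d\})$ keys (Cor. 3). A sufficiently high temperature needs only $O((R\log n)^{d/2})$.

The lower bounds use a single query, which the method may know in advance. They give error at least $0.9$ on values in $[-1,1]$, where always answering zero gives error at most $1$.

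**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert space norms, $\|\mathbf V\|_{\max}$ for the largest absolute entry, and $\mathbf e_j$ for the standard basis vectors. For multi-indices, $|a|=\sum_ja_j$, and $y\le a$ is meant coordinatewise. The symbol $\widetilde O$ hides powers of $\log n$.

## 2 Nyström Attention and a Hard Input

### 2.1 Weighted coresets and Nyström caches

We absorb the softmax scale factor into the queries. Given keys $\mathbf k_1,\dots,\mathbf k_n\in\mathbb R^d$ and a column of values $v_1,\dots,v_n$, the output at a query $\mathbf q$ is

$$O=\frac{\sum_lA_lv_l}{\sum_lA_l},\qquad A_l=e^{\langle\mathbf q,\mathbf k_l\rangle}.$$

Let $\bar{\mathbf k}$ be the mean key, let $R_K=\max_l\|\mathbf k_l-\bar{\mathbf k}\|$, and let $R_Q$ be the largest query norm. The *logit scale* is $R=R_QR_K$, which we assume positive.

A *weighted coreset* consists of a set $\mathcal S\subseteq[n]$ and a matrix $\mathbf W\in\mathbb R^{\mathcal S\times n}$. It stores $\mathbf K_{\mathcal S}$, $\mathbf{WV}$ and $\mathbf{W1}$, and returns

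$$\widehat O=\operatorname{clip}\Big(\frac{\sum_l\widehat A_lv_l}{\sum_l\widehat A_l}\Big),\qquad\widehat A_l=\sum_{j\in\mathcal S}A_jW_{jl}.$$

As in WildCat, the ratio is replaced by zero if its denominator is not positive, and clipping is to the range of the values.

**Definition 1** (Nyström cache). For a temperature $\tau>0$, put $\lambda=\tau^{-2}$ and

$$\mathbf H=\big(e^{\lambda\langle\mathbf k_j-\bar{\mathbf k},\,\mathbf k_l-\bar{\mathbf k}\rangle}\big)_{j,l\in[n]}.$$

A *Nyström cache of size $r$* is a weighted coreset with $|\mathcal S|\le r$ and $\mathbf W=\mathbf C\mathbf H_{\mathcal S,:}$ for some square matrix $\mathbf C$. A *Nyström method* chooses $(\lambda,\mathcal S,\mathbf C)$ from the keys and queries, possibly at random, without seeing the values.

The usual Nyström weights have $\mathbf C=\mathbf H_{\mathcal S,\mathcal S}^+$. The definition also covers ridge regularisation, truncated inverses and any pivoting rule. WildCat with one bin is a Nyström method with

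$$\lambda=\frac{R}{\rho R_K^2},\qquad\rho=\frac{b_0}{2W_0(b_0/2\rho_0)}=\rho_0e^{W_0(b_0/2\rho_0)},\qquad b_0=2+\frac{\log n}R,\tag{1}$$

where $W_0$ is the Lambert function and $\rho_0\approx3.19$.

### 2.2 A needle, a haystack and a ballast

Fix integers $d,s\ge2$ and a radius $0<\eta\le10^{-3}$. Let

$$\mathcal A=\{a\in\mathbb N_0^d:|a|\le s\},\qquad N=|\mathcal A|=\binom{s+d}d,\qquad t_i=\eta\sqrt{i/s}.$$

Our input has three kinds of keys:

- the *haystack* keys $\mathbf x_a=(t_{a_1},\dots,t_{a_d})$ for $a\in\mathcal A$, all of norm at most $\eta$;
- the *needle* $\mathbf z=-\big(\tfrac14,\tfrac14,\tfrac\eta{\sqrt{s+d}},\dots,\tfrac\eta{\sqrt{s+d}}\big)$;
- the *ballast* $\mathbf b=-2\mathbf e_1$.

About half of the tokens will be ballast, so that $\bar{\mathbf k}\approx-\mathbf e_1$. A query in direction $-\mathbf e_2$ retrieves the needle.

To answer this query, a Nyström cache needs a combination of kernel sections that is large at $\mathbf z$ and very small on all other keys. At high temperature such combinations behave like polynomials, and suppressing the haystack takes high degree. At low temperature the geometry works against them, because the needle's centred kernel section is larger on the haystack than at the needle itself.

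### 2.3 Leakage at every temperature

Two lemmas handle these regimes together. Let $h(\mathbf x,\mathbf y)=e^{\lambda\langle\mathbf x,\mathbf y\rangle}$. The first lemma, proved in App. A, describes the univariate Nyström residual with its exact power of $\lambda$.

**Lemma 1** (Univariate residual). *Let $\mathbf u$ consist of $i\ge0$ distinct nodes in $[0,\ell]$, and put $\omega(x)=\prod_l(x-u_l)$. For all real $x,w$,*

$$h(x,w)-h(x,\mathbf u)h(\mathbf u,\mathbf u)^{-1}h(\mathbf u,w)=\frac{\lambda^i}{i!}\,\omega(x)\,\omega(w)\,e^{\lambda\theta}$$

*for some $\theta$ with $|\theta|\le(|x|+\ell)(|w|+\ell)$.*

The second lemma, proved in App. B, says that weight placed on the needle must leak onto other keys. Define

$$\nu_y=|\{a\in\mathcal A:a\ge y\}|,\qquad\|f\|_\nu^2=\sum_{y\in\mathcal A}\nu_yf(\mathbf x_y)^2.$$

Each $a\in\mathcal A$ dominates $\prod_j(a_j+1)\le2^s$ indices, so $\sum_y\nu_y\le2^sN$.

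**Lemma 2** (Leakage). *Let $\lambda>0$. If $f$ is a linear combination of $h(\mathbf z,\cdot)$, $h(\mathbf b,\cdot)$ and at most $N/4$ of the sections $h(\mathbf x_a,\cdot)$, then*

$$|f(\mathbf z)|\le\eta^{-3s}e^{\lambda/7}\|f\|_\nu+e^{-3\lambda}|f(\mathbf b)|.$$

The proof rests on a sign pattern. Almost every omitted haystack key imposes a linear equation on the needle's coefficient. The needle lies below the haystack in every coordinate, so the terms multiplying that coefficient all have the same sign. No temperature can make them cancel.

## 3 Approximation Lower Bounds

Repeating the keys amplifies the leakage until it hides the needle's value. This gives our main result, proved in App. C.

**Theorem 1** (Nyström lower bound). *Let $d,s\ge2$, $0<\eta\le10^{-3}$, $N=\binom{s+d}d$, $n\ge\max\{5N,400\}$ and $R\ge5\log n$. There are $n$ keys drawn from Sec. 2.2 with $R_K\in[0.99,1.02]$, one query of logit scale $R$, and a distribution over values with $\|\mathbf V\|_{\max}=1$, such that every Nyström cache of size $r\le N/4$ satisfies*

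$$\mathbb E|O-\widehat O|\ \ge\ 1-n^{-1/5}-\frac{N\eta^{-4s}}{100\,n}\,e^{-\lambda/10}.\tag{2}$$

We say that a method *fails* if its expected error is at least $0.9$ for some fixed values with $\|\mathbf V\|_{\max}=1$. By averaging, a Nyström method fails whenever the right side of (2) is at least $0.9$ at every temperature it uses.

**Corollary 1** (Worst case at every temperature). *Let $2\le d\le(\log n)/30$ and $R\ge5\log n$. There are keys and a query of logit scale $R$ on which every Nyström method of size*

$$r\le\frac14\Big(\frac{\log n}{30d}\Big)^d$$

*fails.*

*Proof.* Take $\eta=10^{-3}$ and $s=\lfloor(\log n)/30\rfloor\ge d$. Then $N\eta^{-4s}\le(4\cdot10^{12})^s\le n$, so (2) exceeds $0.9$. Moreover, $N\ge((s+d)/d)^d$. ∎

Shrinking the haystack makes the input easy for other weights while keeping it hard for Nyström weights.

**Corollary 2** (Three keys against almost all keys). *Fix $A>8$, and let $d=\lceil(\log n)^A\rceil$ and $R=5\log n$. For all large $n$ there are keys with both of the following properties.*

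1. *A weighted coreset of size three has error $O(\|\mathbf V\|_{\max}/\log n)$ for all values and all queries of logit scale at most $R$.*
2. *On one such query, every Nyström method of size $r\le n^{1-8/A}$ fails.*

*Proof.* Take $\eta=(\log n)^{-2}$, and let $s$ be maximal subject to $N\eta^{-4s}\le n$. For large $n$ we have $2\le s\le\log n$. Hence $N\ge(d/s)^s\ge(\log n)^{(A-1)s}$, and so $\eta^{-4s}\le N^{8/(A-1)}$. Maximality gives

$$n<(d+1)\,\eta^{-4}N^{1+8/(A-1)}.$$

Thus $N\ge n^{1-8/(A+7)-o(1)}\ge4n^{1-8/A}$, and Thm. 1 gives the second claim.

For the first, keep the keys $\mathbf 0$, $\mathbf z$ and $\mathbf b$, and let the rows of $\mathbf W$ be the indicators of the haystack, needle and ballast tokens. Each logit then changes by $O(R\eta)=O(1/\log n)$. The claim follows from inequality (11) in App. D. ∎

At the prescribed temperature, the factor $e^{-\lambda/10}$ in (2) removes the need for heavy repetition.

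**Corollary 3** (The prescribed temperature). *For each $d\ge2$ there is $c_d>0$ with the following property. For all large $n$ and all $R\ge5\log n$, there are keys and a query of logit scale $R$ on which every Nyström method with temperature (1) and size $r\le c_d\min\{n,R^d\}$ fails.*

*Proof.* Take $\eta=10^{-3}$, and let $s$ be maximal subject to $5N\le n$ and $s\le R/1400$. Then $N=\Omega_d(\min\{n,R^d\})$. Since $b_0\le2.2$ and $W_0(x)\le x$, we have $\rho\le4.6$ and $\lambda\ge R/5$. Therefore $\eta^{-4s}e^{-\lambda/10}\le e^{28s-R/50}\le1$, and (2) exceeds $0.9$ for large $n$. ∎

**Binning.** WildCat can also split the centred keys into $B$ bins of equal size, each with $r/B$ coreset keys. Place the input of Thm. 1, of length $n/B$, in one bin. Fill the other bins with copies whose values are zero and whose needle is replaced by a ballast token. For $R\ge5\log n$, the proof in App. C then gives the same conclusion with $(n/B,r/B)$ in place of $(n,r)$.

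### 3.1 Matching and competing upper bounds

The next result, proved in App. D, shows which losses are avoidable. Parts (b) and (c) concern coreset size only and make no claim about runtime.

**Proposition 1** (Upper bounds). *Let $n\ge2$, $\varepsilon\in(0,\frac12]$ and $L=\log(n/\varepsilon)$. For any keys, and any values with at most $d$ columns, each of the following has expected maximum error at most $\varepsilon\|\mathbf V\|_{\max}$ over all queries of norm at most $R_Q$.*

- *(a) WildCat with one bin and $r=2\binom{s+d}d$, for some $s=O(R+L)$.*
- *(b) The usual Nyström weights at any sufficiently high temperature, on a suitable coreset of size at most $\binom{s+d}d$, for some $s=O(\sqrt{RL}+L)$.*
- *(c) If $R\ge d$, a random coreset with non-negative, value-independent weights and size $O\big(\varepsilon^{-2}d\log(R/\varepsilon)\,(40R/d)^{d/2}\big)$.*

*All implied constants are absolute.*

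Tab. 1 summarises the consequences in fixed dimension. The gap persists when the dimension grows. For $R=5\log n$ and $d=\delta\log n$, the sizes in Cor. 1 and Prop. 1(c) are both powers of $n$, and the ratio of their exponents tends to two as $\delta\to0$.

**Table 1.** Worst-case coreset size for error $0.1$ in fixed dimension $d\ge2$.

| Weights | $R=\gamma\log n$, fixed $\gamma\ge5$ | $R=n^{1/d}$ |
|---|---|---|
| Nyström, temperature (1) | $\Theta(R^d)$ | $\Theta(n)$ |
| Nyström, best temperature | $\Theta(R^d)$ | $\widetilde O(\sqrt n)$ |
| Non-negative | $O(R^{d/2}\log R)$ | $\widetilde O(\sqrt n)$ |

### 3.2 Additional related work

Haris & Onak (2025), Liberty et al. (2026) and Chen et al. (2026) prove memory lower bounds that apply to all attention compressors. Closest to our setting, Sui et al. (2026) identify $d/2$ as the sharp worst-case exponent for the approximation rank of attention in fixed dimension. Prop. 1(c) is a coreset counterpart of their upper bound, included as a benchmark. Bounds that apply to all weighted coresets cannot exceed that benchmark, or exceed three on the input of Cor. 2. Wang & Zhang (2013) give Nyström lower bounds for a fixed matrix in matrix norms. We know of no earlier separation between Nyström attention and other weighted coresets that holds at all temperatures.

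Several of our tools are borrowed. Yarotsky (2013) applied the Harish-Chandra–Itzykson–Zuber integral to interpolation by exponentials, and Lem. 1 follows that idea. Tensor Newton bases on downward-closed index sets are classical (see Dyn & Floater, 2014). Prop. 1(a) uses the determinant bound of Divan & Gilles (2026); see also Epperly (2026). Part (b) combines the polynomial limit of flat kernel interpolation (Schaback, 2005) with maximum-volume selection (Goreinov & Tyrtyshnikov, 2001). Part (c) combines sensitivity sampling (Langberg & Schulman, 2010) with a covering argument in the style of Dudley (1974).

## 4 Conclusions

At logarithmic logit scale, WildCat has the optimal worst-case exponent among Nyström methods, but that exponent is twice what other weights achieve. On individual inputs, Nyström weights can need almost the whole context where three keys suffice. A new pivoting rule or temperature cannot close either gap. At polynomial logit scale, raising the temperature does give a nearly quadratic improvement.

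Our results have limitations. The constants are large, the inputs contain repeated keys, and we make no claim about trained models. The lower bounds use mean centring and a scalar temperature, as WildCat does. They do not cover freely chosen centres, anisotropic rescalings, bins chosen by clustering, or value-dependent selection. We also leave open the exact cost of the best temperature when $R\gg\log n$.

## A Proof of Lem. 1: Univariate residual

The case $i=0$ is immediate. For $\mathbf u,\mathbf y\in\mathbb R^p$, the Harish-Chandra–Itzykson–Zuber formula (Itzykson & Zuber, 1980) states that

$$\det(e^{\lambda u_jy_l})_{j,l}=\frac{\lambda^{p(p-1)/2}\Delta(\mathbf u)\Delta(\mathbf y)}{\prod_{j<p}j!}\,J(\mathbf u,\mathbf y),\qquad J(\mathbf u,\mathbf y)=\mathbb E\exp\Big(\lambda\sum_{j,l}u_jy_l|U_{jl}|^2\Big).$$

Here $\Delta$ is the Vandermonde product and $U$ is a Haar unitary matrix. The residual is a Schur complement, so it equals

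$$\frac{\det h((\mathbf u,x),(\mathbf u,w))}{\det h(\mathbf u,\mathbf u)}=\frac{\lambda^i}{i!}\,\omega(x)\omega(w)\,\frac{J((\mathbf u,x),(\mathbf u,w))}{J(\mathbf u,\mathbf u)}.$$

Let $Y=U\operatorname{diag}(\mathbf u,w)U^*$, and let $\mathbf y$ be the spectrum of its leading $i\times i$ block. Averaging over unitary conjugations of that block gives

$$J((\mathbf u,x),(\mathbf u,w))=\mathbb E\big[e^{\lambda xY_{i+1,i+1}}J(\mathbf u,\mathbf y)\big].$$

We have $|Y_{i+1,i+1}|\le|w|+\ell$. After sorting, both $\mathbf y$ and $\mathbf u$ interlace $(\mathbf u,w)$, so $\|\mathbf y-\mathbf u\|_1\le|w|+\ell$. The matrix $(|U_{jl}|^2)$ is doubly stochastic, and hence

$$|\log J(\mathbf u,\mathbf y)-\log J(\mathbf u,\mathbf u)|\le\lambda\ell\|\mathbf y-\mathbf u\|_1.$$

Together these bounds give $|\theta|\le(|x|+\ell)(|w|+\ell)$. ∎

## B Proof of Lem. 2: Leakage

Inner products of functions are taken in the reproducing kernel Hilbert space of $h$, which is the tensor product of $d$ univariate spaces.

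**A univariate basis.** Apply Gram–Schmidt to $h(t_0,\cdot),\dots,h(t_s,\cdot)$ to obtain orthonormal functions

$$\phi_i=\sum_{l\le i}c_{il}h(t_l,\cdot),\qquad c_{ii}>0,\qquad\phi_0\equiv1.$$

Let $h_i$ be the residual kernel of the nodes $t_0,\dots,t_{i-1}$. Then $\phi_i=h_i(t_i,\cdot)/\sqrt{h_i(t_i,t_i)}$, and Lem. 1 with $\ell=t_i$ gives

$$\phi_i(w)=\sqrt{\frac{\lambda^i}{i!}}\;e^{\lambda\theta}\prod_{l<i}(w-t_l),\qquad|\theta|\le2t_i|w|+4t_i^2.\tag{3}$$

The exponential sum $\phi_i$ has $i+1$ terms and $i$ real zeros. By Descartes' rule of signs for exponential sums, $c_{il}$ is non-zero with sign $(-1)^{i-l}$.

Since $\|\phi_i\|=1$, the number $1/|c_{il}|$ is at least the distance from $h(t_l,\cdot)$ to the span of the other $i$ sections. Lem. 1 computes this distance. Put $\kappa=\lambda\eta^2/s$, and note that $|t_l-t_{l'}|\ge\eta|l-l'|/(2\sqrt{si})$ for distinct $l,l'\le i$. We obtain

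$$\sum_{l\le i}|c_{il}|\le\sqrt{\frac{i!}{\lambda^i}}\;e^{2\lambda t_i^2}\sum_{l\le i}\frac{(2\sqrt{si}/\eta)^i}{l!\,(i-l)!}\le7^i\kappa^{-i/2}e^{2\lambda t_i^2},\tag{4}$$

where we used $i^i\le e^ii!$ and $4\sqrt e<7$.

**Tensor products.** Put $\phi_a=\bigotimes_j\phi_{a_j}$ and $c_{ay}=\prod_jc_{a_jy_j}$, so that $\phi_a=\sum_{y\le a}c_{ay}h(\mathbf x_y,\cdot)$. The set $\mathcal A$ is downward closed, so $(\phi_a)_{a\in\mathcal A}$ is an orthonormal basis for the span of the haystack sections. Let $\Pi$ be the orthogonal projection onto this span. Define

$$F_a=\max_{y\le a}|f(\mathbf x_y)|,\qquad P_a(\mathbf w)=\prod_{j=1}^d\prod_{l<a_j}\frac{\sqrt s\,|w_j|/\eta+\sqrt l}{\sqrt{l+1}}.$$

Then $\sum_aF_a^2\le\|f\|_\nu^2$. Since $\sum_jt_{a_j}^2\le\eta^2$, equations (3) and (4) give, for $\mathbf w\in\{\mathbf z,\mathbf b\}$,

$$|\langle f,\phi_a\rangle|\le7^s\kappa^{-|a|/2}e^{\lambda\eta}F_a,\qquad\phi_a(\mathbf w)=(-1)^{|a|}\kappa^{|a|/2}P_a(\mathbf w)e^{\lambda\theta},\quad|\theta|\le5\eta.\tag{5}$$

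Now extend $\phi_0,\dots,\phi_s$ to an orthonormal basis of the univariate space. For $i\le s$ we have $h_i(w,w)=\sum_{i'\ge i}\phi_{i'}(w)^2$. Fix $0\le p\le s$. Every multi-index outside $\mathcal A$ dominates one of size $p$. Therefore, by Lem. 1 and $(\|\mathbf z\|+\eta)^2\le\frac18+2\eta$,

$$\|(I-\Pi)h(\mathbf z,\cdot)\|^2\le\sum_{|a|=p}\prod_jh_{a_j}(z_j,z_j)\le\kappa^pe^{\lambda(1/8+2\eta)}\sum_{|a|=p}P_a(\mathbf z)^2.\tag{6}$$

**The size of $P_a$.** We claim that

$$P_a(\mathbf z)^2\ge\frac1{2^sN}\quad(a\in\mathcal A),\qquad\sum_{a\in\mathcal A}P_a(\mathbf w)^2\le(5/\eta)^{2s}\quad(\mathbf w\in\{\mathbf z,\mathbf b\}).\tag{7}$$

Put $\xi^2=s/(s+d)$. A coordinate with $a_j=i\ge1$ contributes a factor of at least $\xi^2/i\ge\xi^22^{-i}$ to $P_a(\mathbf z)^2$. There are at most $s$ such coordinates, and $\xi^{-2s}\le\binom{s+d}s=N$. This proves the lower bound.

The same factor is at most $\eta^{-2i}s^i/i!$ for $j\le2$, and at most $\xi^22^{i-1}$ for $j\ge3$. Hence

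$$\sum_{a\in\mathcal A}P_a(\mathbf z)^2\le\eta^{-2s}\sum_{a\in\mathcal A}\eta^{2|a|}P_a(\mathbf z)^2\le\eta^{-2s}e^{2s}(1+\xi^2)^d\le\eta^{-2s}e^{3s}.$$

For the ballast, $P_a(\mathbf b)=0$ unless $a$ is a multiple of $\mathbf e_1$. The sum is then at most $\sum_{i\le s}(3/\eta)^{2i}s^i/i!\le(9e/\eta^2)^s$. Both $e^3$ and $9e$ are below $25$, which proves (7).

Expanding $\Pi f$ in the basis $(\phi_a)$ and applying (5), (7) and Cauchy–Schwarz gives

$$|\Pi f(\mathbf w)|\le(35/\eta)^se^{6\lambda\eta}\|f\|_\nu,\qquad\mathbf w\in\{\mathbf z,\mathbf b\}.\tag{8}$$

**The needle's coefficient.** Write

$$f=\alpha h(\mathbf z,\cdot)+\alpha'h(\mathbf b,\cdot)+\sum_{y\in\mathcal A}\alpha_yh(\mathbf x_y,\cdot).$$

Call $y$ *free* if $\alpha_y=0$ and $y$ is not a multiple of $\mathbf e_1$. Since $s+1\le N/2$, at least $N/4$ indices are free.

If $y$ is free, then $\phi_a(\mathbf b)=0$ for all $a\ge y$. The coefficient of $h(\mathbf x_y,\cdot)$ in $\Pi(f-\alpha h(\mathbf z,\cdot))$ is therefore zero. In other words,

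$$\alpha\sum_{a\in\mathcal A,\,a\ge y}c_{ay}\phi_a(\mathbf z)=\sum_{a\in\mathcal A,\,a\ge y}c_{ay}\langle f,\phi_a\rangle.$$

Every term $c_{ay}\phi_a(\mathbf z)$ is non-zero with sign $(-1)^{|y|}$. So $\alpha$ is a convex combination of the ratios $\langle f,\phi_a\rangle/\phi_a(\mathbf z)$, and some $a\ge y$ satisfies

$$|\alpha|\le|\langle f,\phi_a\rangle|/|\phi_a(\mathbf z)|.$$

Each $a$ serves at most $2^s$ free indices. Thus at least $2^{-s-2}N$ distinct $a$ satisfy this inequality, and one of them has $F_a^2\le2^{s+2}\|f\|_\nu^2/N$. For that $a$, (5) and (7) give

$$|\alpha|\le2\cdot14^s\kappa^{-|a|}e^{6\lambda\eta}\|f\|_\nu.$$

Multiply by (6) with $p=|a|$. The powers of $\kappa$ cancel, leaving

$$|\alpha|\,\|(I-\Pi)h(\mathbf z,\cdot)\|^2\le2(350/\eta^2)^se^{\lambda(1/8+8\eta)}\|f\|_\nu.\tag{9}$$

**The ballast.** Let $\psi=(I-\Pi)h(\mathbf b,\cdot)$, which is non-zero, and let $\chi=\psi/\psi(\mathbf b)$. Since $\phi_a(\mathbf b)$ vanishes off the first axis, $\chi$ depends only on the first coordinate $x$. It is a combination of $e^{-2\lambda x},e^{\lambda t_0x},\dots,e^{\lambda t_sx}$ that vanishes at $t_0,\dots,t_s$ and equals one at $-2$.

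The derivative of $e^{2\lambda x}\chi(x)$ is a non-zero combination of $s+1$ exponentials, so it has at most $s$ real zeros. Rolle's theorem places all of them in $(0,t_s)$. Hence $e^{2\lambda x}\chi(x)$ decreases from $e^{-4\lambda}$ to $0$ on $[-2,0]$, and

$$0\le\chi(\mathbf z)\le e^{-7\lambda/2}.\tag{10}$$

**Conclusion.** Let $\Pi^+$ project onto the span of the haystack and ballast sections. Then $\Pi^+f=\Pi f+(f(\mathbf b)-\Pi f(\mathbf b))\chi$, and so

$$f(\mathbf z)=\Pi f(\mathbf z)+\big(f(\mathbf b)-\Pi f(\mathbf b)\big)\chi(\mathbf z)+\alpha\|(I-\Pi^+)h(\mathbf z,\cdot)\|^2.$$

Replacing $\Pi^+$ by $\Pi$ can only increase the last norm. By (8)–(10),

$$|f(\mathbf z)|\le4(350/\eta^2)^se^{\lambda(1/8+8\eta)}\|f\|_\nu+e^{-7\lambda/2}|f(\mathbf b)|.$$

Finally, $4\cdot350^s\le\eta^{-s}$ and $\frac18+8\eta\le\frac17$. ∎

## C Proof of Thm. 1: Nyström lower bound

**Keys.** Put $\mu=n/(2^{s+2}N)$. Choose integer multiplicities $M_y\ge\mu\nu_y$ with sum $\lfloor n/2\rfloor$. This is possible because $\sum_y\lceil\mu\nu_y\rceil\le n/4+N\le0.45n$. Use $M_y$ copies of each $\mathbf x_y$, one needle, and $\lceil n/2\rceil-1$ copies of $\mathbf b$. Then

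$$\|\bar{\mathbf k}+\mathbf e_1\|\le\eta/2+3/n\le0.01,\qquad R_K\in[0.99,1.02].$$

**Query.** Take $\mathbf q=-(R/R_K)\mathbf e_2$. The needle's logit is at least $1.2\log n$, and all other logits are non-positive. The needle therefore receives attention $p_*\ge1-n^{-1/5}$.

**Values.** The needle gets a uniform random sign $v_*$. Two ballast tokens get the values $+1$ and $-1$, which fixes the clipping range. The other $M_{\mathbf b}\ge\mu$ ballast tokens share a value $u_{\mathbf b}$, and the copies of $\mathbf x_y$ share a value $u_y$. The shared values are uniform on $[-1,1]$, and all these random variables are independent. Thus $\mathbb E[v_*O]=p_*$.

**Applying the leakage bound.** Fix a Nyström cache of size at most $N/4$. By Def. 1, $\widehat A_l=g(\mathbf k_l)$, where

$$g(\mathbf k)=e^{-\lambda\langle\bar{\mathbf k},\mathbf k\rangle}f(\mathbf k)$$

and $f$ satisfies the hypothesis of Lem. 2. Our bound on $\bar{\mathbf k}$ gives

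$$\langle\bar{\mathbf k},\mathbf z\rangle\ge0.246,\qquad\langle\bar{\mathbf k},\mathbf x_y\rangle\le0.002,\qquad\langle\bar{\mathbf k},\mathbf b\rangle\le2.02.$$

Since $\frac17+0.002-0.246<-\frac1{10}$, Lem. 2 yields

$$|g(\mathbf z)|\le\eta^{-3s}e^{-\lambda/10}\big(\|g\|_\nu+|g(\mathbf b)|\big).$$

**The needle is hidden.** The numerator of $\widehat O$ is $g(\mathbf z)v_*+Z$, where

$$Z=M_{\mathbf b}g(\mathbf b)u_{\mathbf b}+\sum_yM_yg(\mathbf x_y)u_y.$$

The denominator and clipping range do not depend on the random values. Hence $\widehat O=\varphi(g(\mathbf z)v_*+Z)$ for a fixed function $\varphi$ with $|\varphi|\le1$.

If $g(\mathbf z)=0$, then $\mathbb E[v_*\widehat O]=0$. Otherwise, let $\sigma$ be the Euclidean norm of the coefficients of $Z$. Since $\nu_y\ge1$,

$$\sigma\ge\frac{\mu}{\sqrt2}\big(\|g\|_\nu+|g(\mathbf b)|\big)>0.$$

The density of $Z$ is even and unimodal. Hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986), so this density is at most $1/(\sqrt2\sigma)$. The total variation distance between $Z+g(\mathbf z)$ and $Z-g(\mathbf z)$ equals $\mathbb P(|Z|\le|g(\mathbf z)|)$. Consequently,

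$$\mathbb E[v_*\widehat O]\le\frac{\sqrt2\,|g(\mathbf z)|}\sigma\le\frac{2^{s+3}N}n\,\eta^{-3s}e^{-\lambda/10}\le\frac{N\eta^{-4s}}{100\,n}\,e^{-\lambda/10}.$$

The theorem follows from $\mathbb E|O-\widehat O|\ge\mathbb E[v_*O]-\mathbb E[v_*\widehat O]$. ∎

## D Proof of Prop. 1: Upper bounds

Centring changes neither output, so assume $\bar{\mathbf k}=\mathbf 0$. We use a variant of Lem. 1 of Schröder & Mackey (2026):

$$|O-\widehat O|\le4\vartheta\|\mathbf V\|_{\max},\qquad\vartheta=\frac{\sum_l|A_l-\widehat A_l|}{\sum_lA_l}.\tag{11}$$

For $\vartheta>\frac12$, this follows from clipping. For $\vartheta\le\frac12$, the unclipped error is $\sum_l(\widehat A_l-A_l)(v_l-O)/\sum_l\widehat A_l$, whose denominator is at least $\frac12\sum_lA_l$. Clipping cannot increase the error.

**(a)** We argue through the residual trace, which avoids the extra factor of order $R+L$ in Thm. 2 of Schröder & Mackey (2026).

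Let $\mathbf E_k$ be the residual after $k$ steps of randomly pivoted Cholesky on $\mathbf H$. Divan & Gilles (2026, Thm. 3.1) prove that

$$\mathbb E\operatorname{tr}\mathbf E_{k-1}\le(k!\,e_k)^{1/k},$$

where $e_k$ is the $k$-th elementary symmetric polynomial in the eigenvalues of $\mathbf H$.

Let $p=\binom{s+d}d$ and $T=\operatorname{tr}\mathbf H$, and let $T_p$ be the sum of all but the $p$ largest eigenvalues. Splitting each term of $e_{2p}$ between these two groups gives

$$(2p)!\,e_{2p}\le\sum_{j\le p}\binom{2p}jT^jT_p^{2p-j}\le4^p(TT_p)^p.$$

In (1) we have $1\le\rho\le3b_0$, because $W_0(1/\rho_0)\ge\frac16$. Hence $\lambda R_K^2\le R$ and $T\le ne^R$. Truncating the kernel's Taylor series at order $s$ leaves a matrix of rank at most $p$ with a positive semidefinite remainder. Thus

$$T_p\le n\sum_{j>s}R^j/j!\le ne^{eR-s},\qquad\mathbb E\operatorname{tr}\mathbf E_{2p}\le2ne^{2R-s/2}.$$

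Cauchy–Schwarz for the residual kernel gives $|A_l-\widehat A_l|\le e^{\rho R/2}\sqrt{(\mathbf E_{2p})_{ll}}$. Also $\rho R\le3\log n+6R$, and $\sum_lA_l\ge n$ by Jensen's inequality. Therefore

$$\mathbb E\sup_{\mathbf q}\vartheta\le\sqrt2\,n^{3/2}e^{4R-s/4}.$$

By (11), some $s=O(R+L)$ suffices.

**(b)** Put $\zeta=\varepsilon/(16n^2)$. There is a polynomial of degree $s=O\big(\sqrt{R\log(1/\zeta)}+\log(1/\zeta)\big)$ within $\zeta$ of $e^{-x}$ on $[0,2R]$ (Sachdeva & Vishnoi, 2014, Thm. 4.1). The logits of one query differ by at most $2R$. So, for each query, some polynomial of degree $s$ in $\mathbf k_l$ approximates every $A_l$ to within $\zeta\max_jA_j$.

Among the moment vectors $(\mathbf k_l^{\otimes i})_{0\le i\le s}$, choose a maximum-volume basis of their span, indexed by $\mathcal S$. Then $|\mathcal S|\le\binom{s+d}d$. By Cramer's rule, the coordinates $W^0_{jl}$ of the moment vectors in this basis lie in $[-1,1]$. These weights reproduce all polynomials of degree at most $s$ on the keys, so they achieve $\vartheta\le2n^2\zeta=\varepsilon/8$.

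The Nyström weights of $\mathbf k_l$ minimise

$$\sum_{i\ge0}\frac{\lambda^i}{i!}\Big\|\mathbf k_l^{\otimes i}-\sum_{j\in\mathcal S}W_{jl}\mathbf k_j^{\otimes i}\Big\|^2.$$

At $\mathbf W^0$ this objective is $O(\lambda^{s+1})$ as $\lambda\to0$. At the minimiser, each norm with $i\le s$ therefore tends to zero. Linear independence of the chosen moment vectors gives $\mathbf W\to\mathbf W^0$.

Changing the weights changes $\vartheta$ by at most $\sum_{j,l}|W_{jl}-W^0_{jl}|$, uniformly in the query. Hence $\vartheta\le\varepsilon/4$ for all small $\lambda$, and (11) applies.

**(c)** Rescale so that $R_K=1$ and $\|\mathbf V\|_{\max}=1$. Let $p_{\mathbf q}(l)$ be the attention on token $l$. Let $\mathbf q_l$ maximise it over $\|\mathbf q\|\le R$, and put

$$\pi_l=p_{\mathbf q_l}(l),\qquad\mathbf y_l=\mathbf q_l/\sqrt R+\sqrt R\,\mathbf k_l.$$

For all $j,l$,

$$\log\frac{\pi_l}{p_{\mathbf q_j}(l)}+\log\frac{\pi_j}{p_{\mathbf q_l}(j)}=\langle\mathbf q_l-\mathbf q_j,\mathbf k_l-\mathbf k_j\rangle\le\tfrac14\|\mathbf y_l-\mathbf y_j\|^2.$$

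Both logarithms are non-negative, so $\|\mathbf y_l-\mathbf y_j\|\le\sqrt{2d}$ implies $\pi_l\le e^{d/2}p_{\mathbf q_j}(l)$. Since $\|\mathbf y_l\|\le2\sqrt R$, a maximal $\sqrt{2d}$-separated subset of the $\mathbf y_l$ has at most $(1+\sqrt{8R/d})^d$ points. Summing over their neighbourhoods gives

$$\Sigma:=\sum_l\pi_l\le e^{d/2}\big(1+\sqrt{8R/d}\big)^d\le(40R/d)^{d/2}.$$

Draw $r$ independent tokens with probabilities $\pi_l/\Sigma$, and give each draw weight $\Sigma/(r\pi_l)$. After division by the exact normaliser, the numerator of $\widehat O$ is an average of terms $\Sigma p_{\mathbf q}(l)v_l/\pi_l$. These terms have mean $O$, absolute value at most $\Sigma$ and second moment at most $\Sigma$. The denominator is the case $v_l\equiv1$.

Put $\varepsilon'=\varepsilon/10$. Apply Bernstein's inequality to the denominator and each value column, at every point of an $\varepsilon'$-net of the query ball. With $r=O(\varepsilon^{-2}\Sigma d\log(R/\varepsilon))$, all these averages are within $\varepsilon'$ of their means with probability at least $1-\varepsilon'$. On that event, the output error on the net is at most $4\varepsilon'$.

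Both outputs are $1$-Lipschitz in $\mathbf q$, since each gradient is a covariance between keys and values. The error is therefore at most $6\varepsilon'$ on the whole ball. Off that event it is at most $2$, so the expected maximum error is at most $8\varepsilon'\le\varepsilon$. ∎
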